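\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Evolutionarily stable play with finite memory in noisy iterated games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Repetition does little against sabotage in the crowdsourcing dilemma when each firm reacts to its rival's last action. We ask what can be evolutionarily stable when players remember any fixed part of each outcome for any finite number of rounds. We treat undiscounted finite symmetric two-player games in which noise makes every outcome possible, and we allow mutants to remember complete outcomes. Every evolutionarily stable strategy (ESS) is pure and depends only on what the two players' records make common knowledge. Under two nondegeneracy conditions, we determine the closure of the set of long-run behaviors of ESSs, whether or not a folk theorem holds. Finite memory adds to the Fudenberg--Levine constraints exactly a coordination requirement and one-round constraints that come from constant and symmetric histories. In the crowdsourcing dilemma, if attacking pays in a single round, reactive ESSs of every memory length always choose to attack. By contrast, for every damage and cost of attack and all sufficiently small error rates, firms that remember only who crowdsourced and who won can sustain attack-free crowdsourcing in nearly all rounds.

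\newpage

A firm that crowdsources a task exposes it to sabotage by a competitor~\cite{Naroditskiy}. Oishi, Cebrian, Abeliuk and Masuda~\cite{Oishi} asked whether repeated encounters remove this problem. They examined all 4096 pure strategies that respond to the rival's previous action and found that repetition helps only in a small parameter region. An enumeration of this kind cannot tell whether the failure is due to the game, to the length of memory, or to its content. The same difficulty arises throughout the study of direct reciprocity. Exact results for reactive strategies concern Nash equilibria in special games, such as the prisoner's dilemma~\cite{Glynatsi} and additive games~\cite{Lesigang}.

For unrestricted memory there is a general theory. Fudenberg and Levine~\cite{FL} showed that, under a dimension condition, the public equilibrium payoffs of patient players form an intersection of half-spaces computed from one-round problems. When deviations can be statistically identified, this gives the folk theorem~\cite{FLM}. For finite memory, folk theorems are known under perfect monitoring~\cite{MO,BCS}. H\"orner and Olszewski~\cite{HO} proved one under noisy public monitoring, using identification conditions, a public randomization device, and indifference at some histories. In the other direction, Cole and Kocherlakota~\cite{CK} gave a noisy prisoner's dilemma in which strongly symmetric cooperation is possible with unrestricted memory but with no finite memory. These results do not say what finite memory can sustain in a general noisy game.

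In the present study, we answer this question for ESSs, apart from two degenerate cases. We impose no identification condition, and the players have neither a clock nor a randomization device. We find the obstructions that finite memory creates and prove that there are no others. We then apply the result to the crowdsourcing dilemma.

\section*{Results}

\subsection*{Model}

In each round, players 1 and 2 select actions $a$ and $b$ from a finite set. An outcome $\omega$ is drawn from a finite set $\Omega$ with probability $P(\omega|a,b)>0$. The expected payoffs are $U(a,b)=(u(a,b),u(b,a))$. A bar denotes the \emph{mirror image}, obtained by exchanging the players, so that $P(\bar\omega|b,a)=P(\omega|a,b)$. An object equal to its mirror image is \emph{symmetric}. We assume that some outcome is asymmetric.

A strategy $\sigma$ of memory $n$ assigns a distribution of actions to each list $h$ of the last $n$ outcomes. With this strategy, player 1 plays $\sigma(h)$ and player 2 plays $\sigma(\bar h)$. We write $h\omega$ for the list updated by a new outcome, and we identify strategies that agree on all long histories. Two strategies generate an irreducible Markov chain. Let $\pi(\tau,\sigma)$ be the stationary payoff per round of $\tau$ against $\sigma$.

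Strategy $\sigma$ is an ESS if every finite-memory strategy $\tau\ne\sigma$ satisfies either $\pi(\tau,\sigma)<\pi(\sigma,\sigma)$, or $\pi(\tau,\sigma)=\pi(\sigma,\sigma)$ and $\pi(\tau,\tau)<\pi(\sigma,\tau)$. The \emph{behavior} $\nu_\sigma$ is the stationary distribution of the selected action pair when $\sigma$ meets itself. Extending $u$ linearly, we have $\pi(\sigma,\sigma)=u(\nu_\sigma)$.

A \emph{record} is any map $r$ defined on $\Omega$. Player 1 stores $r(\omega)$ and player 2 stores $r(\bar\omega)$. A strategy \emph{uses} $r$ if it depends on the outcomes only through the player's own records. Ordinary memory-$n$ strategies use the identity map. Reactive strategies use the opponent's realized action.

Link two outcomes if they give the same record to at least one of the players. We call the connected components \emph{signals}. The signal is what the records make common knowledge in the sense of Aumann~\cite{Aumann}. Let $Z$ be the set of signals. Mirroring permutes $Z$. We write $p(z|\alpha)>0$ for the probability of signal $z$ under the action pair $\alpha$, and $\E_\alpha$ for the corresponding expectation.

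\subsection*{Stable strategies use only common knowledge}

\begin{theorem}\label{t1}
A strategy $\sigma$ of memory $n$ that uses $r$ is an ESS if and only if it is pure, it depends only on the last $n$ signals, and there are $v\in\mathbb R$ and $V:Z^n\to\mathbb R$ such that
\begin{equation}\label{bellman}
u(a,\sigma(\bar h))+\sum_z p(z|a,\sigma(\bar h))\,V(hz)\le v+V(h)
\end{equation}
for all $h\in Z^n$ and all $a$, with equality exactly when $a=\sigma(h)$. In that case $v=\pi(\sigma,\sigma)$.
\end{theorem}

Boyd~\cite{Boyd} observed that errors can make a strategy the unique best reply to itself, and hence an ESS. Theorem~\ref{t1} shows that this is the only way to be an ESS, in analogy with Selten's theorem on asymmetric contests~\cite{Selten}. The restriction to signals rests on the known fact that a best reply need only track what the opponent remembers~\cite{LNZ,Glynatsi}.

For example, let the outcome be a pair of actions realized with independent errors, and let the record be reactive. Then there is only one signal, so every reactive ESS of any memory length is unconditional.

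\subsection*{Characterization of stable behavior}

A \emph{contract} is an action pair $\alpha$ together with a map $x:Z\to\mathbb R^2$ such that $\alpha$ is a strict Nash equilibrium of the one-shot game with payoffs $U(\alpha')+\E_{\alpha'}x$. Its \emph{value} is $U(\alpha)+\E_\alpha x$. The vector $x(z)$ represents the effect of signal $z$ on future payoffs. The mirror image of $x$ is the map $z\mapsto(x_2(\bar z),x_1(\bar z))$.

If some signal is asymmetric, put $Y=\mathbb R^2$. If every signal is symmetric, the players of an ESS always select the same action. In that case we admit only symmetric contracts and let $Y$ be the diagonal of $\mathbb R^2$. Let $\mathcal E$ be the set of action pairs that occur in contracts. For nonzero $\lambda\in Y$, let $\kappa(\lambda)$ be the supremum of $\lambda\cdot(U(\alpha)+\E_\alpha x)$ over contracts with $\lambda\cdot x(z)\le0$ for all $z$. Then
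\[
Q=\{y\in Y:\ \lambda\cdot y\le\kappa(\lambda)\text{ for all nonzero }\lambda\in Y\}
\]
is the Fudenberg--Levine set for pure actions and strict incentives. We call a payoff $v$ \emph{admissible} if it satisfies the following conditions.
\begin{enumerate}
\item[(i)] $(v,v)\in Q$.
\item[(ii)] For each signal $z$, some contract of value $(v,v)$ has $x(z)=0$. If $z$ is symmetric, this contract can be chosen symmetric.
\item[(iii)] If there are both symmetric and asymmetric signals, some symmetric contract of value $(v,v)$ has $x_1\le0$ on all symmetric signals, and some such contract has $x_1\ge0$ on all of them.
\end{enumerate}
Let $\mathcal B$ be the set of symmetric distributions $\nu$ on $\mathcal E$ for which $u(\nu)$ is admissible. We say that the game \emph{allows coordination} if a single map $x$ forms contracts with two different action pairs. All these conditions concern linear inequalities in one round and do not mention the length of memory.

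\begin{theorem}\label{t2}
Fix a game and a record $r$.
\begin{enumerate}
\item[(a)] The behavior of every ESS that uses $r$ lies in $\mathcal B$. If the game does not allow coordination, every such ESS is unconditional.
\item[(b)] Suppose that $Q$ has nonempty interior in $Y$, and that the game allows coordination with two action pairs that induce different distributions of the signal. Then the behaviors of the ESSs that use $r$, taken over all finite memory lengths, are dense in $\mathcal B$.
\end{enumerate}
\end{theorem}

Condition (ii) arises because a memory filled with one signal is unchanged when that signal occurs again. Condition (iii) arises because a memory filled with symmetric signals cannot distinguish the players. Coordination is needed because the oldest remembered signal has no effect on continuation payoffs, so it can only select among equilibria. An argument of this last kind appears in Ref.~\cite{BMM}.

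The main content is part (b). Its proof keeps an account of what the players are owed and steers the account toward zero, as in Refs.~\cite{FL,FLM}. The difficulty is that the account must become independent of the distant past within a bounded time along \emph{every} sequence of signals, while all incentives remain strict. Along periodic stretches we run the account down to zero, using (ii). Elsewhere we occasionally re-express it through coordinated actions. Encoding the state of play in actions is familiar from perfect monitoring~\cite{MO,BCS}. Here the signals do not reveal the actions, so we preserve the account in expectation, up to a small rounding error. The times for doing so are chosen by a variant of Krieger's marker method in symbolic dynamics~\cite{Krieger}.

The same proof characterizes strict finite-memory public equilibria for any number of players without symmetry, under the corresponding nondegeneracy conditions (see Methods).

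\subsection*{The cost of finite memory in a prisoner's dilemma}

Consider a game of the type studied in Ref.~\cite{CK}. Mutual cooperation pays 1 and mutual defection pays 0. A lone defector earns $1+g$ and a lone cooperator earns $-l$, where $g,l>0$. Both players record one symmetric signal, good or bad. It is good with probability $p_j$ when $j$ players select cooperation, where $0<p_0<p_1<p_2<1$. Put
\[
t=x_1(\text{good})-x_1(\text{bad}),\qquad t_C=\frac{g}{p_2-p_1},\qquad t_D=\frac{l}{p_1-p_0}.
\]
Mutual cooperation forms a contract if and only if $t>t_C$, and mutual defection does so if and only if $t<t_D$. If $t_C\ge t_D$, coordination fails, and unconditional defection is the only ESS with this record.

Suppose instead that $t_C<t_D$ and $(1-p_2)t_C<1$. Condition (i) reads $0\le v\le1-(1-p_2)t_C$. At the good signal, (ii) is met by defection with $t=-v/(1-p_0)$. At the bad signal, cooperation would have a value above 1, so (ii) requires $v=p_0t$ with $t<t_D$. By Theorem~\ref{t2}, the closure of the set of ESS payoffs is
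\[
\bigl[\,0,\ \min\{1-(1-p_2)t_C,\ p_0t_D\}\,\bigr].
\]
For $g=l=1$ and $(p_0,p_1,p_2)=(0.02,0.1,0.9)$, the Fudenberg--Levine bound is $7/8$, whereas the supremum over all finite memories is $1/4$.

\subsection*{The crowdsourcing dilemma}

In the game of Ref.~\cite{Oishi}, a firm chooses a \emph{mode}, crowdsourcing (C) or in-house work (S). It also chooses whether to attack (A) or not (N) should the rival crowdsource. The actions are thus CA, CN, SA and SN. Each of the two decisions is reversed independently with probability $\epsilon\in(0,1/2)$. Productivity is uniform on $(0,1)$ in mode C and zero in mode S. An attack costs $q\in(0,1)$ and lowers the victim's productivity by $d\in(0,1)$. The more productive firm wins a prize of 1, with ties broken at random.

An attack raises the attacker's chance of winning by $d$ in mode S and by $q_0=d(2-d)/2<d$ in mode C, whether or not the rival attacks. An outcome lists the realized modes, the attacks and the winner. Combinations that can never occur are omitted from $\Omega$.

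The \emph{reactive record} is the rival's realized action: CA, CN, SA, SN, C$*$ or S$*$. A star means that the rival had no chance to attack. This record reveals both realized modes, but each attack is recorded only by its victim. The signals are therefore the four pairs of modes. This explains why conditional reactive ESSs can exist in this game at all. The \emph{winner record} consists of the two realized modes and the winner. It contains no direct observation of attacks.

\begin{theorem}\label{t3}
\begin{enumerate}
\item[(a)] Let $q\le q_0$. For every $\epsilon\in(0,1/2)$, every ESS that uses the reactive record selects CA or SA after every history. If also $d<1/2$ and $\epsilon$ is sufficiently small, the behaviors of these ESSs are dense in the set of all symmetric distributions on $\{\mathrm{CA},\mathrm{SA}\}^2$.
\item[(b)] For every $d,q\in(0,1)$ and every sufficiently small $\epsilon>0$, there are ESSs using the winner record in which both firms select CN in a fraction of rounds arbitrarily close to 1.
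\end{enumerate}
\end{theorem}

Oishi et al.\ found a payoff gain that survives as $\epsilon\to0$ in only part of the region $d<1/2$, $q<q_0$. By part (a), longer reactive memory raises the payoff from about $1/2-q$ to about $1/2$ throughout that region. It does so only by making the firms give up crowdsourcing.

\section*{Discussion}

We reduced the question of which behaviors are evolutionarily stable under finite memory to conditions on a single round. In the crowdsourcing dilemma, the content of memory is decisive. A reactive firm remembers the attacks it has suffered, but its rival's future play does not depend on them, so retaliation cannot be a strict best reply. The winner is known to both firms, and a winner can be made to give back the prize in later rounds. The first assertion of Theorem~\ref{t3}(a) also holds if a firm that crowdsources without being attacked receives a bonus for quality, because this bonus does not change the attacker's incentive.

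Our test of stability admits more mutants than that of Ref.~\cite{Oishi}, where mutants are pure, reactive and of memory one. Strategies 10, 11, 15 and 16 of that study respond differently to CA and CN, so they fail our test by Theorem~\ref{t1}. Our impossibility results use mutants that can remember their own realized actions. We do not claim them for populations in which such mutants cannot arise.

Theorem~\ref{t2} leaves open the cases in which $Q$ has empty interior or coordination is possible only between action pairs with identical signal distributions. The strategies we construct depend on the error rate and have very long memories. We have not determined the shortest memory that suffices or the sizes of the attractive basins.

\section*{Methods}

\subsection*{Proof of Theorem~\ref{t1}}

Let player 2 use $\sigma$. For $h\in\Omega^n$, let $s(h)=r(\bar h)$ be the list of player 2's records. Player 1 faces a finite Markov decision problem on these lists, and every stationary policy makes the chain irreducible. For such a problem the average-reward optimality equation has a solution~\cite[Section 8.4]{Puterman}. That is, there are $v$ and $V$ for which the \emph{loss}
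\[
v+V(s(h))-u(a,\sigma(\bar h))-\sum_\omega P(\omega|a,\sigma(\bar h))\,V(s(h\omega))
\]
is nonnegative and vanishes for some $a$ at each $h$. The loss depends on $h$ only through $s(h)$. For any $\tau$, stationary averaging shows that $\pi(\tau,\sigma)$ equals $v$ minus the mean loss. Every finite history has positive frequency. Hence the best replies are exactly the strategies that use only lossless actions.

Let $\sigma$ be an ESS, so that it is a best reply to itself. Suppose that two actions are lossless at some $h$. Choose one of them, $a'$, that $\sigma(h)$ does not play with certainty. We construct a mutant that violates stability.

Take an asymmetric outcome $\beta$, an integer $\ell\ge2n+3$, and an outcome $\omega$ to be chosen below. In the following words, juxtaposition means concatenation:
\[
\Gamma=\bar\beta\,\beta^\ell\,\bar\beta,\qquad H=\Gamma h,\qquad H'=\bar H\,\bar\omega\,h.
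\]
Let $\tau$ play $a'$ after histories ending in $H$ or $H'$, and follow $\sigma$ otherwise. Then $\tau\ne\sigma$ is a best reply to $\sigma$. When player 2 uses $\tau$, the deviations occur after $\bar H$ and $\bar H'=H\omega\bar h$. We call these four words \emph{triggers}.

Distinct occurrences of words in $\{\Gamma,\bar\Gamma\}$ overlap in at most two letters, so their ends are at least $\ell$ rounds apart. Each trigger ends $n$ or $2n+1$ rounds after such an occurrence. Thus two triggers never end together, and the total frequency of triggers is at most $2/\ell$. Within an occurrence of $H\omega\bar h$, the only triggers ending after position $2n+3$ are its prefix $H$ and the whole word.

Let player 1 use $\sigma'\in\{\sigma,\tau\}$ against $\tau$. The expected payoff in a round plus the expected change of $V$ equals $v$ unless player 2 deviates. When player 2 deviates, the last $n$ outcomes are $\bar h$ and player 1 follows $\sigma$. The same quantity then equals $v+\Delta$, where $\Delta$ does not depend on $\sigma'$, $\ell$ or $\omega$. Therefore
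\[
\pi(\sigma',\tau)=v+\Delta\,\phi_{\sigma'},
\]
where $\phi_{\sigma'}$ is the sum of the frequencies of $\bar H$ and $H\omega\bar h$.

Put $P_\sigma=P(\cdot|\sigma(h),\sigma(\bar h))$ and $P_\tau=P(\cdot|a',\sigma(\bar h))$. If $\Delta=0$ or $P_\sigma=P_\tau$, then $\pi(\tau,\tau)=\pi(\sigma,\tau)$, which contradicts stability. Otherwise choose $\omega$ with $\Delta\,(P_\tau(\omega)-P_\sigma(\omega))>0$.

The stationary law of the last $2n+4$ outcomes satisfies the stationarity equations of the match $(\sigma,\sigma)$ up to an error $O(1/\ell)$. As $\ell\to\infty$, it converges to their unique solution, which is positive. After its first $2n+4$ letters, an occurrence of $H$ or $\bar H$ is generated with the transition probabilities of $(\sigma,\sigma)$. Hence both words have frequency $\phi\,(1+o(1))$, where $\phi>0$ is their common frequency under $(\sigma,\sigma)$. The frequency of $H\omega\bar h$ is that of $H$ multiplied by $\theta P_{\sigma'}(\omega)$, where $\theta>0$ is independent of $\ell$ and $\sigma'$. For large $\ell$,
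\[
\pi(\tau,\tau)-\pi(\sigma,\tau)=\Delta\,\phi\,\bigl[\theta\,(P_\tau(\omega)-P_\sigma(\omega))+o(1)\bigr]>0,
\]
which again contradicts stability.

Thus $\sigma(h)$ is the unique lossless action at every $h$. It is pure, it is a function of $r(h)$, and it is also a function of $r(\bar h)$. Replacing one outcome in $h$ by a linked outcome therefore leaves it unchanged. So $\sigma$ depends only on the signals. Repeating the first paragraph with state space $Z^n$ gives \eqref{bellman}, because $\sigma$ is the unique best reply to itself.

Conversely, if \eqref{bellman} holds as stated, then $\sigma$ has mean loss zero and every $\tau\ne\sigma$ has positive mean loss. Hence $\sigma$ is an ESS. \qed

\subsection*{Proof of Theorem~\ref{t2}(a)}

Let $n$ be the least memory of the ESS $\sigma$, and take $V$ from Theorem~\ref{t1}. Put
\[
\alpha(h)=(\sigma(h),\sigma(\bar h)),\qquad w(h)=(V(h),V(\bar h)),\qquad x_h(z)=w(hz)-w(h).
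\]
By \eqref{bellman} at $h$ and $\bar h$, the pair $(\alpha(h),x_h)$ is a contract of value $(v,v)$. It is symmetric if $h$ is. In particular, the symmetric distribution $\nu_\sigma$ is supported on $\mathcal E$.

If $h$ maximizes $\lambda\cdot w$, then $\lambda\cdot x_h\le0$, which gives (i). The history $h=z^n$ gives (ii). Histories that maximize and minimize $V$ among those made of symmetric signals give (iii).

If $n\ge1$, there are two histories that differ only in the oldest signal and have different $\alpha(h)$. The map $z\mapsto w(hz)$ is the same for both. Hence the game allows coordination. \qed

\subsection*{Proof of Theorem~\ref{t2}(b): one-round moves}

The hypothesis implies $|Z|\ge2$. Conditions (ii) and (iii) are open in $v$: one can add a small constant to both components of $x$ away from $z$, or on the asymmetric signals, respectively.

The set $Q$ is convex, invariant under mirroring, and contained in the convex hull of $U(\mathcal E)$. It therefore has a symmetric interior point, and this point equals $U(\nu_0)$ for a symmetric $\nu_0$ with full support on $\mathcal E$. By mixing with $\nu_0$, it suffices to approximate a distribution $\nu\in\mathcal B$ that has full support and satisfies $U(\nu)=(v,v)\in\operatorname{int}Q$.

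To control behavior as well as payoffs, let $N$ be the space of vectors in $\mathbb R^{\mathcal E}$ that have sum zero and are mapped to zero by $U$. Put $X=Y\oplus N$. Let $F(\alpha)\in X$ consist of $U(\alpha)$ and the orthogonal projection of the unit vector of $\alpha$ onto $N$. The linear extension of $F$ commutes with mirroring and maps the vectors of sum one bijectively onto $X$. The point $F^*=F(\nu)$ is symmetric and interior to the convex hull of $F(\mathcal E)$.

A \emph{move} is a pair $(\alpha,x)$ with $x:Z\to X$ such that $\alpha$ and the $Y$-component of $x$ form a contract and
\begin{equation}\label{move}
F(\alpha)+\E_\alpha x=F^*.
\end{equation}
Its \emph{margin} is the least loss from a unilateral deviation in that contract. Adding a suitable constant to $x$ turns any contract into a move. Mirror images of moves are moves. For a nonempty proper subset $D$ of $Z$, let $e_D$ equal 1 on $D$ and be constant off $D$, with $\E_\alpha e_D=0$. If $(\alpha,x)$ is a move, then so is $(\alpha,x+\delta e_D)$ for small $\delta\in X$. We need four families of moves.

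\emph{Steering moves.} For each unit vector $\lambda\in X$, some move satisfies $\lambda\cdot x(z)<0$ for all $z$. If $\lambda\in Y$, then $\lambda\cdot(v,v)<\kappa(\lambda)$. Take a contract with $\lambda\cdot x\le0$ whose value exceeds $(v,v)$ in direction $\lambda$, and add the constant required by \eqref{move}. If $\lambda$ has a component $\lambda_N\ne0$ in $N$, take any move with $\lambda\cdot F(\alpha)>\lambda\cdot F^*$. Subtract $\bigl(\lambda\cdot(x(z)-\E_\alpha x)\bigr)\lambda_N/|\lambda_N|^2$ from $x(z)$. The result is a move with $\lambda\cdot x(z)=\lambda\cdot(F^*-F(\alpha))<0$. By compactness, there are $c_0>0$ and a finite family of moves such that, for every unit $\lambda$, one of them has $\lambda\cdot x\le-c_0$.

\emph{Holding moves.} By (ii), for each $z$ there is a move $(\alpha^z,x^z)$ with $x^z(z)=0$. Its $N$-component is taken constant away from $z$. We choose the move for $\bar z$ to be the mirror image of the move for $z$.

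\emph{Symmetric moves.} Suppose that both kinds of signals exist, and let $Z_s$ be the set of symmetric ones. By (iii), there are symmetric moves $(\alpha^\pm,x^\pm)$ such that $\pm x^\pm(z)$ is a nonnegative multiple of $(1,1)\in Y$ for all $z\in Z_s$. Their $N$-components are zero on $Z_s$ and constant off it.

\emph{Coordination moves.} Let $\xi$ form contracts with $\alpha^0$ and $\alpha^1$, whose signal distributions differ. Choose $f:Z\to\mathbb R$ with $\E_{\alpha^j}f=j$ for $j=0,1$, and put $\mu_j=F(\alpha^j)+\E_{\alpha^j}\xi-F^*$. For small $\delta\in X$,
\[
M(j,\delta)=\bigl(\alpha^j,\ \xi+\delta f-j\delta-\mu_j\bigr)
\]
is a move.

There are $\delta_0,\gamma,B>0$ such that all these moves, including their perturbations with $|\delta|\le\delta_0$, have margin at least $\gamma$ and satisfy $|x(z)|\le B$. Put
\[
c=\tfrac12\min(c_0,\delta_0),\qquad \eta=\gamma/7,\qquad R=\frac{B^2}{2c}+B,\qquad R_1=R+3(B+c).
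\]
Choose the remaining constants in the following order.
\begin{itemize}
\item Take an integer $T\ge6(B+c)/c$.
\item Take vectors $\delta_1,\dots,\delta_k$ of norm at most $\delta_0$ such that $2k\delta_0\ge R_1$ and every vector of norm at most $R_1$ is within $\eta$ of a subset sum. Many copies of small positive and negative multiples of basis vectors will do.
\item Put $R_2=R_1+\eta+2kB+3(B+c)$, and take an integer $L\ge T+2k+R_2/c$.
\item With $p_*=\min_{z,\alpha}p(z|\alpha)$, take any integer $K$ larger than both $2Lp_*^{-2L}$ and $2k+2(R_2+B+c)/c$.
\end{itemize}

\subsection*{Proof of Theorem~\ref{t2}(b): the schedule}

We first assign a type to each round, using past signals only. Fix a signal $z^*$, asymmetric if possible. A \emph{long run} consists of $L$ consecutive copies of $z^*$ or of $\bar z^*$. The \emph{window} is the list of the last $7K$ signals. It is \emph{clean} if it contains no long run. A word is \emph{regular} if it has a period of at most $2K$.

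Rank the words of length $5K$ so that two words share a rank exactly when they are equal or mirror images. A time is \emph{marked} if the window is clean, its central subword of length $5K$ is irregular, and no irregular subword of that length in the window has lower rank.

The $2k$ rounds after a marked time form a \emph{rewrite}. Any other round is a \emph{prediction} in either of two cases, of which the first has priority.
\begin{enumerate}
\item If the last $T$ signals are all $z^*$ or all $\bar z^*$, that signal is predicted.
\item If the window is clean and regular, the signal that continues its least period is predicted.
\end{enumerate}
The remaining rounds are \emph{steering rounds}. A \emph{drain} is a block of consecutive predictions at whose end the quantity
\[
c\times(\text{number of correct predictions})-B\times(\text{number of wrong predictions}),
\]
counted from the start of the block, is at least $R_2$ for the first time.

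\begin{lemma}\label{schedule}
Marked times are more than $K$ rounds apart. Wrong predictions of the same case are at least $T$ rounds apart. There is an $n_1\ge7K+2k$ such that any $n_1$ consecutive rounds contain a complete rewrite or a drain.
\end{lemma}

\begin{proof}
Suppose that two marked times are $j\le K$ rounds apart. Each central word lies in the other window, so the two have the same rank. If they are equal, they have period $j$. If they are mirror images, they have period $2j$. Both contradict irregularity.

We use the following observation. If the $4K$ signals ending with $z_t$ have period $i\le2K$, and the $4K+1$ signals ending with $z_{t+1}$ have period $j\le2K$, then
\begin{equation}\label{period}
z_{t+1}=z_{t+1-j}=z_{t+1-j-i}=z_{t+1-i}.
\end{equation}
Hence, after a wrong prediction of the second case, the next $K\ge T$ windows are irregular. After a wrong prediction of the first case, a new run of length $T$ must form before that case applies again. This proves the second assertion.

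Let $J$ be an interval of $n_0=3K(|Z|^{5K}+8)$ rounds that meets no rewrite. We show that it contains a drain, so that $n_1=n_0+4k$ suffices. If $J$ contains a long run, the last $L-T\ge R_2/c$ rounds of that run are correct predictions. We may therefore assume that all windows inside $J$ are clean.

Suppose that the middle third of $J$ contains an irregular word of length $5K$. As long as possible, replace it by an irregular word of lower rank that occurs at a shift of at most $K$. This stops after at most $|Z|^{5K}$ steps, at the central word of a marked window. The round after that window lies in $J$, a contradiction.

Thus all words of length $5K$ in the middle third are regular. By \eqref{period} and induction, the whole middle third is regular. After its first $7K$ rounds, every round in it is a prediction, and by \eqref{period} the predictions of the second case are correct. Among $K$ such consecutive rounds, at most $1+K/T$ predictions are wrong. Since $cK-(B+c)(1+K/T)\ge R_2$, these rounds contain a drain.
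\end{proof}

To respect symmetry, call one signal in each asymmetric pair $\{z,\bar z\}$ positive. A time is \emph{oriented} if the last $2n_1$ signals include an asymmetric one. We state the rules for oriented times assuming that the latest such signal is positive. If it is not, the mirror-image rule is used. A rewrite keeps the orientation of its marked time throughout. If $Z$ has no asymmetric signal, mirroring acts trivially on $X$, and every time counts as positively oriented. Unoriented times therefore occur only when the symmetric moves are available.

\subsection*{Proof of Theorem~\ref{t2}(b): the account}

The players keep an account $w\in X$. In each round they take a move $(\alpha,x)$, select $\alpha$, and add $x(z)$ to the account when $z$ is observed. The move is determined as follows. Ties are broken by a fixed rule, and $w/|w|$ means 0 if $w=0$.

\emph{Steering.} At an oriented time, take a steering move with $w\cdot x(z)\le-2c|w|$ for all $z$. At an unoriented time, take $(\alpha^-,x^-)$ if $w_1+w_2\ge0$ and $(\alpha^+,x^+)$ otherwise, and add $-\delta_0(w/|w|)e_{Z_s}$ to its increment. The same inequality then holds for all $z\in Z_s$.

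\emph{Prediction of $z$.} Take $(\alpha^z,x^z+\delta e_{\{z\}})$ with $\delta=-\min(c,|w|)\,w/|w|$. If the prediction is correct, the norm of the account becomes $\max(0,|w|-c)$.

\emph{Oriented rewrite.} First round $w$ to a nearest subset sum $\sum_i j_i\delta_i$, where $j_i\in\{0,1\}$. Then, for $i=1,\dots,k$, take $M(j_i,\delta_i)$ followed by $M(1-j_i,0)$. If the signals in these two rounds are $z$ and $z'$, the account increases by
\[
\xi(z)+\delta_if(z)+\xi(z')-\mu_0-\mu_1-j_i\delta_i.
\]
The terms $j_i\delta_i$ cancel the rounded initial account. The final account therefore depends only on the orientation and the signals of the rewrite.

\emph{Unoriented rewrite.} If the initial account is $w$, take $(\alpha^+,x^+-(w/2k)e_{Z_s})$ in all $2k$ rounds. If all their signals are symmetric, the final account again depends only on those signals.

All these rules commute with mirroring.

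\begin{lemma}\label{account}
Along any sequence of signals, start with $w=0$ at a time not inside a rewrite. Then $|w|\le R_1$ at marked times and $|w|\le R_2$ at all times. If the start lies at least $n=4n_1$ rounds in the past, the present account and move are determined by the last $n$ signals.
\end{lemma}

\begin{proof}
Call a round \emph{adverse} if it is a wrong prediction or an unoriented steering round with an asymmetric signal. Rounds of the last kind are more than $2n_1$ apart. By Lemma~\ref{schedule}, any $t$ consecutive rounds include at most $3(1+t/T)$ adverse ones. Each raises $|w|$ by at most $B$.

In every other round outside rewrites, the new norm is at most $\max(R,|w|-c)$. For steering rounds, this follows from $|w+x|^2\le|w|^2-4c|w|+B^2$ when $|w|\ge B^2/(2c)$, and from $|x|\le B$ otherwise.

Consider $t$ rounds without a rewrite, starting from norm $a$. Count from the last time at which the norm was at most $R$, or from the start if there is no such time. Since $3(B+c)/T\le c/2$, the final norm is at most
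\[
\max(R,\ a-ct/2)+3(B+c).
\]
This is at most $R_1$ up to the first marked time. A rewrite that begins with $|w|\le R_1$ uses perturbations of norm at most $\delta_0$ and keeps $|w|\le R_1+\eta+2kB$. At least $K-2k\ge2R_2/c$ rounds then pass before the next marked time. Both bounds follow by induction.

During a drain, the norm is at most the positive part of $R_2$ minus the quantity that defines the drain. The account is therefore zero at its end. Call the following times \emph{resets}: the end of a drain, the end of an oriented rewrite, and the end of an unoriented rewrite with only symmetric signals. At a reset, no rewrite is in progress and the account does not depend on its earlier values.

If an unoriented rewrite has an asymmetric signal, the following $n_1$ rounds contain a drain or a complete rewrite, and such a rewrite is oriented. Thus the last $2n_1$ rounds always contain a complete block ending in a reset. The schedule and the orientations in these rounds are determined by the last $4n_1$ signals. So is everything from the reset onward.
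\end{proof}

\subsection*{Proof of Theorem~\ref{t2}(b): evolutionary stability}

By Lemma~\ref{account}, the rules assign to each $h\in Z^n$ an account $w(h)$, a move $(\alpha(h),x_h)$ and a rounding error $\rho(h)$, with
\begin{equation}\label{update}
w(hz)=w(h)+\rho(h)+x_h(z).
\end{equation}
Here $|\rho|\le\eta$, and $\rho$ vanishes except at marked times. Let $\sigma(h)$ be the first action of $\alpha(h)$. This pure strategy uses $r$, and $\alpha(h)=(\sigma(h),\sigma(\bar h))$ because the rules commute with mirroring.

Write $\langle\cdot\rangle$ for the stationary mean when $\sigma$ meets itself. Equations \eqref{move} and \eqref{update} give
\[
F(\nu_\sigma)=F^*+\langle\rho\rangle,\qquad |\langle\rho\rangle|\le\eta/K.
\]
Hence $\nu_\sigma\to\nu$ as $K\to\infty$. It remains to show that the accumulated rounding errors cannot overturn any incentive.

Let $\rho_1$ be player 1's payoff component of $\rho$. Since the chain is irreducible, there is a solution $\psi$ of
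\begin{equation}\label{poisson}
\psi(h)=\rho_1(h)-\langle\rho_1\rangle+\sum_zp(z|\alpha(h))\,\psi(hz).
\end{equation}
Let $G$ be the set of histories that end with $2L$ copies of $z^*$. No time in the second half of such a run is marked. Its last $L-2k\ge R_2/c$ rounds are therefore correct predictions, and $w=0$ on $G$.

Any later window that reaches back before this run contains the run and is not clean. The latest asymmetric signal, if $Z$ has any, lies in the run or after it. Thus future moves and rounding errors are the same functions of future signals for all $h\in G$. Iterating \eqref{poisson} $n$ times shows that $\psi$ is constant on $G$. We take this constant to be zero.

From any history, the time $t_G$ needed to reach $G$ has mean at most $2Lp_*^{-2L}\le K$. At most $1+t_G/K$ marked times occur before it. Summing \eqref{poisson} up to $t_G$ gives
\[
|\psi(h)|\le\eta\,(1+\E t_G/K)+(\eta/K)\,\E t_G\le3\eta.
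\]
Put $V=w_1+\psi$. By \eqref{move}, \eqref{update} and \eqref{poisson}, equality holds in \eqref{bellman} for $a=\sigma(h)$, with $v+\langle\rho_1\rangle$ in place of $v$. Any other action lowers the left-hand side by at least $\gamma-6\eta>0$. By Theorem~\ref{t1}, $\sigma$ is an ESS. \qed

\subsection*{Games without symmetry}

Consider a finite game with $m$ players and a finite public signal of full support. A \emph{strict finite-memory equilibrium} is a profile of pure functions of the last $n$ signals in which each player satisfies the analogue of \eqref{bellman}, with equality only at the prescribed action. Define contracts, $\mathcal E$ and $Q$ with $Y=\mathbb R^m$. Let $\mathcal B$ consist of the distributions $\nu$ on $\mathcal E$ such that $U(\nu)\in Q$ and, for each $z$, some contract of value $U(\nu)$ has $x(z)=0$.

Both parts of Theorem~\ref{t2} hold for these equilibria, with the same hypotheses in part (b). In the proof of (a), let $w$ be the vector of the players' functions $V$. In the proof of (b), omit mirroring, choose $z^*$ arbitrarily, treat every time as positively oriented, and solve \eqref{poisson} once for each player. No other step depends on symmetry or on the number of players.

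\subsection*{Proof of Theorem~\ref{t3}}

If $q>q_0$, then $d-q<d^2/2<1/2$, and (CN,CN) is a strict equilibrium of the one-shot game for small $\epsilon$. Unconditional CN then proves (b). From now on let $q\le q_0$.

If $x$ depends only on the realized modes, the attack decisions do not affect its expectation. Selecting A is then strictly better than selecting N, whichever mode is selected, because $q\le q_0<d$ and both modes are realized with positive probability. For the reactive record this gives $\mathcal E\subseteq\{\mathrm{CA},\mathrm{SA}\}^2$. Every history has positive frequency, so Theorem~\ref{t2}(a) proves the first assertion of (a).

The following three constructions depend only on modes, so they apply to both records.

\emph{Coordination.} Fine both firms heavily when their realized modes differ. This forms contracts with both (CA,CA) and (SA,SA), because a change of mode raises the probability of the fine from $2\epsilon(1-\epsilon)$ to $\epsilon^2+(1-\epsilon)^2$.

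\emph{Conditions (ii) and (iii).} Let firm 2 select C. Consider the probabilities of the mode pairs CS and SC when firm 1 selects C and when it selects S. They form a $2\times2$ matrix with determinant $\pm\epsilon(1-\epsilon)(1-2\epsilon)\ne0$. The same holds for CC and SS. We can therefore choose $x_1$, supported on either of these two sets, so that CA earns any given $v$ against CA while SA earns less. Putting $x_2(z)=x_1(\bar z)$ gives two symmetric contracts, which establish (ii) and (iii) for every $v$.

\emph{Balanced fines.} Given an action pair, let $D_i$ indicate that firm $i$'s realized mode differs from the prescribed one. If $\lambda_1\lambda_2\ne0$, put
\[
x_1=-\Lambda D_1+\Lambda(\lambda_2/\lambda_1)D_2,\qquad x_2=-\Lambda D_2+\Lambda(\lambda_1/\lambda_2)D_1.
\]
Then $\lambda\cdot x=0$, and a large $\Lambda$ deters every change of mode. Consequently,
\begin{equation}\label{balanced}
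\kappa(\lambda)\ge\lambda\cdot U(\alpha)\quad\text{for all }\alpha\in\{\mathrm{CA},\mathrm{SA}\}^2\text{ and }\lambda_1\lambda_2\ne0.
\end{equation}
If $\lambda_2=0$, firm 2 can be fined by $\Lambda D_2$ without affecting $\lambda\cdot x$.

To finish (a), let $d<1/2$ and let $\epsilon$ be small. Then CA is the strict best reply to both CA and SA. Hence $\kappa(-1,0)\ge-u(\mathrm{CA},\mathrm{CA})$ and $\kappa(1,0)\ge u(\mathrm{CA},\mathrm{SA})$. As $\epsilon\to0$, the four payoff vectors tend to
\[
(\tfrac12-q,\tfrac12-q),\qquad(\tfrac12,\tfrac12),\qquad(1-d,d-q),\qquad(d-q,1-d).
\]
They span a nondegenerate quadrilateral. By \eqref{balanced}, $Q$ contains the segment from $U(\mathrm{CA},\mathrm{CA})$ to $U(\mathrm{SA},\mathrm{SA})$ and a neighborhood of its midpoint. The payoff vector of every symmetric distribution on $\mathcal E=\{\mathrm{CA},\mathrm{SA}\}^2$ lies on this segment. Theorem~\ref{t2}(b) now applies.

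For (b), put
\[
v=u(\mathrm{CN},\mathrm{CN})=u(\mathrm{SA},\mathrm{SA})=\tfrac12-q\epsilon(1-\epsilon),\qquad v'=u(\mathrm{SN},\mathrm{SN})=\tfrac12-q\epsilon^2>v.
\]
We show that, for the winner record and small $\epsilon$, every $y\in[v,v']^2$ satisfies $\lambda\cdot y\le\kappa(\lambda)$ for all $\lambda\ne0$. Let $W_i$ indicate that firm $i$ wins. Up to mirroring there are four cases.

\begin{enumerate}
\item Suppose that $\lambda_1,\lambda_2>0$. Put $x_i=\max(\lambda_1,\lambda_2)(\frac12-W_i)/\lambda_i$ and add balanced fines. Then $\lambda\cdot x=0$. Winning has a nonpositive net value, so attacking is strictly unprofitable. This gives contracts for (CN,CN) and for (SN,SN). Thus $(\mathrm{CN},\mathrm{CN})\in\mathcal E$ and $\kappa(\lambda)\ge\lambda\cdot(v',v')\ge\lambda\cdot y$.

\item Suppose that $\lambda_1>0\ge\lambda_2$. Take (CA,SN) with $x_1=(\lambda_2/\lambda_1)W_2$ and $x_2=-W_2$, so that $\lambda\cdot x=0$. Winning is worth at least 1 to firm 1 and nothing to firm 2, so both attack decisions are strictly optimal. If $\lambda_2<0$, add balanced fines. If $\lambda_2=0$, fine only firm 2, since firm 1 already prefers mode C. Because $U(\mathrm{CA},\mathrm{SN})\to(1,0)$ as $\epsilon\to0$, we have $\kappa(\lambda)\ge\lambda\cdot U(\mathrm{CA},\mathrm{SN})\ge\lambda\cdot y$.

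\item Suppose that $\lambda_1,\lambda_2<0$. Then \eqref{balanced} with (SA,SA) gives $\kappa(\lambda)\ge\lambda\cdot(v,v)\ge\lambda\cdot y$.

\item Suppose that $\lambda=(-1,0)$. If $d>1/2$, then (SA,SA) is a strict one-shot equilibrium, so $\kappa(\lambda)\ge-v$. If $d\le1/2$, hold firm 2 to CA by a fine. A best reply of firm 1 earns $\frac12-q+O(\epsilon)<v$, and an arbitrarily small reward for its mode makes it strict. Again $\kappa(\lambda)\ge-v$.
\end{enumerate}

Hence $Q$ has nonempty interior, and the point mass at (CN,CN) lies in $\mathcal B$. Theorem~\ref{t2}(b) completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Naroditskiy} Naroditskiy, V., Jennings, N. R., Van Hentenryck, P. \& Cebrian, M. Crowdsourcing contest dilemma. \emph{J. R. Soc. Interface} \textbf{11}, 20140532 (2014).

\bibitem{Oishi} Oishi, K., Cebrian, M., Abeliuk, A. \& Masuda, N. Iterated crowdsourcing dilemma game. \emph{Sci. Rep.} \textbf{4}, 4100 (2014). arXiv:1401.4267.

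\bibitem{Glynatsi} Glynatsi, N. E., Nowak, M. A. \& Hilbe, C. Conditional cooperation with longer memory. arXiv:2402.02437 (2024).

\bibitem{Lesigang} Lesigang, F., Hilbe, C. \& Glynatsi, N. E. Characterisation of reactive Nash equilibria in repeated additive games. arXiv:2606.27653 (2026).

\bibitem{FL} Fudenberg, D. \& Levine, D. K. Efficiency and observability with long-run and short-run players. \emph{J. Econ. Theory} \textbf{62}, 103--135 (1994).

\bibitem{FLM} Fudenberg, D., Levine, D. K. \& Maskin, E. The folk theorem with imperfect public information. \emph{Econometrica} \textbf{62}, 997--1039 (1994).

\bibitem{MO} Mailath, G. J. \& Olszewski, W. Folk theorems with bounded recall under (almost) perfect monitoring. \emph{Games Econ. Behav.} \textbf{71}, 174--192 (2011).

\bibitem{BCS} Barlo, M., Carmona, G. \& Sabourian, H. Bounded memory Folk Theorem. \emph{J. Econ. Theory} \textbf{163}, 728--774 (2016).

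\bibitem{HO} H\"orner, J. \& Olszewski, W. How robust is the folk theorem? \emph{Q. J. Econ.} \textbf{124}, 1773--1814 (2009).

\bibitem{CK} Cole, H. L. \& Kocherlakota, N. R. Finite memory and imperfect monitoring. \emph{Games Econ. Behav.} \textbf{53}, 59--72 (2005).

\bibitem{Aumann} Aumann, R. J. Agreeing to disagree. \emph{Ann. Stat.} \textbf{4}, 1236--1239 (1976).

\bibitem{Boyd} Boyd, R. Mistakes allow evolutionary stability in the repeated prisoner's dilemma game. \emph{J. Theor. Biol.} \textbf{136}, 47--56 (1989).

\bibitem{Selten} Selten, R. A note on evolutionarily stable strategies in asymmetric animal conflicts. \emph{J. Theor. Biol.} \textbf{84}, 93--101 (1980).

\bibitem{LNZ} Lev\'insk\'y, R., Neyman, A. \& Zelen\'y, M. Should I remember more than you? Best responses to factored strategies. \emph{Int. J. Game Theory} \textbf{49}, 1105--1124 (2020).

\bibitem{BMM} Bhaskar, V., Mailath, G. J. \& Morris, S. A foundation for Markov equilibria in sequential games with finite social memory. \emph{Rev. Econ. Stud.} \textbf{80}, 925--948 (2013).

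\bibitem{Krieger} Krieger, W. On the subsystems of topological Markov chains. \emph{Ergod. Theory Dyn. Syst.} \textbf{2}, 195--202 (1982).

\bibitem{Puterman} Puterman, M. L. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming} (Wiley, New York, 1994).

\end{thebibliography}

\end{document}
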